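\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{{\rm E}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\diag}{{\rm diag}}
\newcommand{\F}{{\mathcal F}}
\newcommand{\V}{{\mathcal V}}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}

\title{\bf Nearly Minimax Test and Measure for Partial Mean Dependence in High Dimensional Composition Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Machine learning methods for partial mean dependence inherit the error of the fitted regression functions, and their confidence intervals require this error to be $o(N^{-1/4})$. We determine how much of this is necessary in the hierarchical composition models used to justify deep neural networks. We consider a bounded response, $p$ covariates of which at least order $\sqrt p$ are tested, and models of width at least two with sparse linear terms in every layer. For the least favorable known covariate distribution, the detection boundary for the partial Generalized Measure of Correlation (pGMC) is, up to powers of $\log N$,
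\[
\rho_N=\max\left\{N^{-4/(4+\gamma)},\ \left(\sqrt{\log p}/N\right)^{4/(4+\kappa)},\ (\log p)/N\right\},
\]
and the minimax estimation error is $N^{-1/2}+\rho_N$. Here $N^{-2/(2+\kappa)}$ is the regression rate for fixed $p$, and $\gamma\in[\kappa,2\kappa]$ is given by a recursion over the layers. For any known covariate distribution, one learned feature space attains these rates for every conditioning set, with no assumption on the reduced regression function. For an arbitrary unknown distribution, they are attained if the reduced regression function also belongs to the model and $\rho_N\ge N^{-2/\kappa}$. For fixed $p$, root-$N$ asymptotically normal estimation is then possible if $\gamma<4$, and no root-$N$ estimator exists if $\gamma>4$. The procedures use the model parameters and exhaustive search.
\end{abstract}

\section{Introduction}
Let $Y$ be a scalar response and $X=(Z^\top,W^\top)^\top$ a vector of $p$ covariates, $p_2$ of which form $W$. Write $m(X)=\E(Y|X)$ and $h(Z)=\E(Y|Z)$. Two basic questions in regression are whether $W$ improves the prediction of $Y$ once $Z$ is known, and by how much. The first is the problem of testing
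\begin{equation}\label{null}
H_0:\ m(X)=h(Z)\ \mbox{ almost surely}.
\end{equation}
For the second, Cai, Guo and Zhong (2022) introduced the partial Generalized Measure of Correlation (pGMC)
\begin{equation}\label{pgmc}
r^2=\frac{\E[\{m(X)-h(Z)\}^2]}{\sigma^2_{Y|Z}},\qquad \sigma^2_{Y|Z}=\E[\{Y-h(Z)\}^2].
\end{equation}
They treated both questions by data splitting and machine learning. With $N$ observations, their test is shown to detect values of $r^2$ that exceed the mean squared error of the fitted regressions. Their confidence interval, like that of Williamson et al. (2021), requires this mean squared error to be $o(N^{-1/2})$, which is part of their Condition (C2). They support these assumptions by the rates of deep neural networks in hierarchical composition models (Bauer and Kohler, 2019; Schmidt-Hieber, 2020; Kohler and Langer, 2021). This leaves open whether the regression error is the true limit for testing and measuring in those models.

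Earlier work suggests two different answers. If nothing is known beyond the accuracy of a fitted function, its squared error cannot be removed from the estimation of a quadratic functional (Balakrishnan, Kennedy and Wasserman, 2023). For a $q$-smooth function of $t$ variables, however, testing and quadratic functional estimation are easier than regression. Root-$N$ estimation needs only $q\ge t/4$, whereas (C2) needs $q>t/2$ (Bickel and Ritov, 1988; Laurent, 1996; Ingster and Suslina, 2003; Robins et al., 2008). Lundborg et al. (2024) obtained the corresponding rate for (\ref{null}) with splines. These improvements project on a linear space that is known in advance. In a composition model, the useful basis functions depend on inner functions that must themselves be learned. More recently, Gu et al. (2026) improved on double machine learning for linear functionals by using the function class of the learner, and Aronow and Lopatto (2026) studied variance estimation in H\"older classes under rough designs. Neither gives the rate for (\ref{pgmc}) in a composition model.

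In this paper, we find this rate up to logarithmic factors, and show that neither answer is correct in general. Suppose, for instance, that $p$ is fixed, that there are at least two layers of width at least two, and that all components have $t$ arguments and smoothness $q\ge1$. The threshold for root-$N$ inference is then
\[
4q^2=t(q+1).
\]
For $t=9$ it is $q=3$, while the classical threshold is $2.25$ and (C2) requires $q>4.5$. In other composition models the exponent in (C2) is necessary.

Our results have three parts. Firstly, we prove lower bounds for every depth and every sequence of smoothness levels, allowing $\log p$ to grow polynomially in $N$. They hold for width at least two and $p_2\gtrsim\sqrt p$. Secondly, for a known covariate distribution, we learn a linear space that can be polynomially closer to $m$ than any estimator of $m$ is in the worst case. This space gives a nearly optimal test and estimator for every choice of $Z$. No structure is imposed on $h$, which is useful because averaging over $W$ need not preserve a composition model. Thirdly, for an unknown covariate distribution and with both $m$ and $h$ in the model, we obtain the normal limit of Cai, Guo and Zhong (2022) in the whole interior of the root-$N$ regime. The design and the heteroscedasticity are arbitrary.

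Section 2 defines the model and states the lower bounds and a key expansion. Sections 3 and 4 treat known and unknown covariate distributions. Section 5 gives special cases, and Section 6 concludes. All proofs are in the supplementary materials at the end.

\section{Hierarchical Composition Models}
\subsection{Definition and rate}
Let $\mathcal C^\beta_t(R)$ be the set of functions $g:\mathbb R^t\to\mathbb R$ whose partial derivatives of order at most $b=\lceil\beta\rceil-1$ are bounded by $R$, those of order $b$ being $(\beta-b)$-H\"older with constant $R$. Fix positive integers $L,\varpi,s,t_1,\ldots,t_L$, positive numbers $\beta_1,\ldots,\beta_L$, and $R\ge1$. Put $\F_0=\{0\}$. A \emph{unit} of layer $l$ is a function on $[0,1]^p$ of the form
\begin{equation}\label{unit}
x\mapsto g\big(a_1^\top x+f_1(x),\ldots,a_{t_l}^\top x+f_{t_l}(x)\big),\qquad g\in\mathcal C^{\beta_l}_{t_l}(R),\quad f_i\in\F_{l-1},
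\end{equation}
where each index vector $a_i\in[-1,1]^p$ has at most $s$ nonzero entries. We call $g$ the link. Let $\F_l$ consist of all sums of at most $\varpi$ units of layer $l$, and let $\F=\F_L$. This is the model of Bauer and Kohler (2019), with a linear term in each argument and with parameters that vary by layer as in Schmidt-Hieber (2020). We call $L$ the depth and $\varpi$ the width.

Starting from $\kappa_0=\gamma_0=0$, define
\begin{equation}\label{rec}
\kappa_l=\max\left\{\frac{t_l}{\beta_l},\ \frac{\kappa_{l-1}}{\beta_l\wedge1}\right\},\qquad
\gamma_l=\max\left\{\gamma_{l-1},\ \frac{\kappa_{l-1}+\max(t_l,\kappa_{l-1})}{\beta_l}\right\},
\end{equation}
and put $\kappa=\kappa_L$ and $\gamma=\gamma_L$. By induction, $\kappa_l\le\gamma_l\le2\kappa_l$. The exponent $\kappa$ is that of Schmidt-Hieber (2020). For fixed $p$, the minimax squared error for estimating $m$ is $N^{-2/(2+\kappa)}$ up to logarithmic factors, so (C2) corresponds to $\kappa<2$. Testing and measuring are governed instead by
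\begin{equation}\label{rate}
\rho_N=\max\left\{N^{-4/(4+\gamma)},\ \left(\frac{\sqrt{\log p}}{N}\right)^{4/(4+\kappa)},\ \frac{\log p}{N}\right\}.
\end{equation}
The middle term is of a type familiar from multichannel signal detection (Ingster and Lepski, 2003).

Throughout, the $(X_i,Y_i)$, $1\le i\le N$, are independent copies of $(X,Y)$, and we impose the following condition for some fixed $c_0\in(0,1]$.
\begin{itemize}
\item[(A)] $X\in[0,1]^p$, $|Y|\le1$, $\sigma^2_{Y|Z}\ge c_0$, and $1\le\log p\le N/\log^7N$.
\end{itemize}
Positive constants $c,C$ depend only on the fixed parameters, and never on $N$, $p$ or the law of $(X,Y)$. All statements are for $N$ larger than such a constant. We write $|\cdot|$ for the Euclidean norm or the cardinality, and $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$ for the operator and Frobenius norms.

\subsection{Lower bounds}
Let $\mathcal P_0$ be the set of laws with $X$ uniform on $[0,1]^p$, $Y\in\{-1,1\}$, $m\in\F$ and $h=0$. It is a submodel in both Section 3 and Section 4.

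\begin{theorem}\label{thm:lower}
Suppose that $\varpi\ge2$, $p\ge2\max_lt_l$, and $p_2\ge c_1\sqrt p$ for a fixed $c_1>0$.
\begin{itemize}
\item[(a)] For each $\xi>0$ there is $c_\xi>0$ such that every test with level $\alpha$ at $m=0$ has power at most $\alpha+\xi$ at some law in $\mathcal P_0$ with $r^2\ge c_\xi\rho_N$.
\item[(b)] Every estimator $\hat r^2$ satisfies $\sup_{\mathcal P_0}\E|\hat r^2-r^2|\ge c(N^{-1/2}+\rho_N)$.
\end{itemize}
\end{theorem}

For fixed $p$, the condition on $p_2$ only says that $W$ is not empty. The reason for the exponent $\gamma$ is as follows. An inner function carrying $K_1$ signs and a link carrying $K_2$ signs can be combined into a rank-one $K_1\times K_2$ sign matrix. Estimating it involves $K_1+K_2$ parameters. Detecting it is as hard as detecting an unstructured matrix with $K_1K_2$ entries.

\subsection{A multiscale linear expansion}
The upper bounds rest on the next proposition. Let $d$ be the power of two in $[N\rho_N,2N\rho_N)$, and let $J$ be the smallest nonnegative integer with $d2^J\ge\rho_N^{-\kappa/2}$.

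\begin{proposition}\label{prop:exp}
There are a number $D=Cd\log N$ and nonrandom finite families $\V_0,\ldots,\V_J$ of linear spaces of continuous functions on $[0,1]^p$ with the following properties.
\begin{itemize}
\item[(a)] We have $2^J\log N\le D\le N$. Moreover, $\log|\V_j|\le D2^{-j}$, and $\dim V\le D2^j$ for $V\in\V_j$.
\item[(b)] For each $f\in\F$ there are $V_j\in\V_j$ and $f_j\in V_j$ with $\|f_j\|_\infty\le C$ such that
\[
\|f-(f_0+\cdots+f_j)\|_\infty\le C(d2^j)^{-1/\kappa}+C\rho_N^{1/2}\log N,\qquad 0\le j\le J.
\]
\end{itemize}
\end{proposition}

\begin{remark}
Baraud and Birg\'e (2014) estimated composite functions by selecting from a list of linear spaces. For a Gaussian quadratic functional, selecting among $e^H$ spaces of dimension $K$ costs $(\sqrt{KH}+H)/N$ (Laurent and Massart, 2000). The point of Proposition \ref{prop:exp} is that the large spaces come from short lists, because they depend only on a coarse version of $f$. Each level therefore costs order $D/N$. Treating all sums $V_0+\cdots+V_J$ as one list would give the bound $2^{J/2}D/N$.
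\end{remark}

\section{Test and Measure with a Known Covariate Distribution}
In this section, the law $\mu$ of $X$ is known and otherwise arbitrary. This is the setting of Zhang and Janson (2020). Some knowledge of this kind is needed when $h$ is unrestricted (Shah and Peters, 2020). We write $\|\cdot\|$ for the norm of $L_2(\mu)$, and $\Pi_U$ for the orthogonal projection on a subspace $U$.

\subsection{Learning a feature space}
Put $N_0=\lceil\log^3N\rceil$ and $n=\lfloor N/(4N_0)\rfloor$. From half of the data, form $N_0$ pairs of batches, each batch of size $n$. One pair is used to score a candidate space $S$ of level $j$ as follows. Let $\phi$ be the vector of an orthonormal basis of $S$, and set $\tau=2^j$ and $\psi=\phi\,\mathbf 1(|\phi|^2\le n\tau)$. For $a=1,2$, let $\hat\theta_a$ and $\hat G_a$ be the averages of $Y\psi(X)$ and $\psi(X)\psi(X)^\top$ over batch $a$. Define
\begin{equation}\label{score}
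\hat q(S)=\hat\theta_1^\top\hat\theta_2-\frac1{32\tau}\,\hat\theta_1^\top(\hat G_2+I)\hat\theta_1
\end{equation}
if $\|\hat G_1\|_{\rm op}\le8\tau\log N$, and $\hat q(S)=-\infty$ otherwise. Algorithm \ref{alg1} uses this score in a subspace version of the orthogonal greedy algorithm (Barron et al., 2008).

\begin{algorithm}[htb]
\caption{Learning the feature space}\label{alg1}
\textbf{Step 1.} Set $U=\{0\}$.

\textbf{Step 2.} For each $0\le j\le J$ and each $(V_j,\ldots,V_J)\in\V_j\times\cdots\times\V_J$, form a candidate of level $j$: the orthogonal complement of $U+V_{j+1}+\cdots+V_J$ in $U+V_j+\cdots+V_J$.

\textbf{Step 3.} Score all candidates on an unused pair of batches. Replace $U$ by $U+\hat S$, where $\hat S$ has the largest score.

\textbf{Step 4.} Perform Steps 2 and 3 a total of $N_0$ times, and return $\hat U=U$.
\end{algorithm}

The output has dimension at most $K=N_0D2^J$. The next result holds for every regression function.

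\begin{theorem}\label{thm:space}
For any families satisfying Proposition \ref{prop:exp}(a),
\[
\E\|m-\Pi_{\hat U}m\|^2\le\min_{V_0\in\V_0,\ldots,V_J\in\V_J}\|m-\Pi_{V_0+\cdots+V_J}m\|^2+\frac{CD\log^5N}{N}.
\]
For the families of Proposition \ref{prop:exp} and $m\in\F$, the right side is at most $C\rho_N\log^6N$.
\end{theorem}

For fixed $p$ and $\gamma<2\kappa$, this error is polynomially smaller than $N^{-2/(2+\kappa)}$. Thus the features can be learned more accurately than the function they represent.

\subsection{Test statistic and estimation}
From the remaining data, take two disjoint parts $\mathcal D_1,\mathcal D_2$ of size $n_1=\lfloor N/4\rfloor$. For an orthogonal projection $A$ of $L_2(\mu)$, the operator
\[
T_A=A-(I-\Pi_{\hat U})A(I-\Pi_{\hat U})
\]
has finite rank. Denote its kernel by $T_A(x,x')$, and estimate $\|Am\|^2$ by the second-order statistic
\[
\hat Q_A=\frac1{n_1^2}\sum_{i\in\mathcal D_1}\sum_{i'\in\mathcal D_2}Y_iY_{i'}T_A(X_i,X_{i'}).
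\]
Now take $Af=f-\E\{f(X)|Z\}$, so that $Am=m-h$. We reject $H_0$ when $\hat Q_A>3\sqrt K/(\alpha n_1)$, and estimate the pGMC by
\[
\hat r^2=\frac{\hat Q_A}{\max\big(N^{-1}\sum_{i=1}^NY_i^2-\hat Q_{I-A},\ c_0\big)}.
\]

\begin{theorem}\label{thm:known}
Suppose that $\mu$ is known, and fix $\alpha\in(0,1)$.
\begin{itemize}
\item[(a)] The test has level $\alpha$ under $H_0$, whether or not $m\in\F$.
\item[(b)] Its power tends to one uniformly over the laws with $m\in\F$ and $r^2\ge\rho_N\log^7N$.
\item[(c)] If $m\in\F$, then $\E|\hat r^2-r^2|\le C\big(\sqrt{r^2/N}+\rho_N\log^6N\big)$.
\end{itemize}
\end{theorem}

These bounds match Theorem \ref{thm:lower} up to logarithmic factors. The space $\hat U$ does not depend on how $X$ is divided into $Z$ and $W$, so one run of Algorithm \ref{alg1} serves every conditioning set.

\section{Test and Measure with an Unknown Covariate Distribution}
\subsection{Estimating the residual variance}
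Let $\epsilon=Y-m(X)$ and $\eta=Y-h(Z)$, so that $r^2=1-\E\epsilon^2/\E\eta^2$. We estimate each residual variance by minimizing quadratic forms in $\mathbf Y=(Y_1,\ldots,Y_N)^\top$. The matrices have unit diagonal, which removes the bias due to heteroscedasticity. We obtain this diagonal by the Hadamard-square correction of Hartley, Rao and Kiefer (1969); see also Cattaneo, Jansson and Newey (2018). The correction needs small leverages, so observations of high leverage are moved to blocks in which fewer features are fitted. The rule for moving them is modeled on expander pruning (Saranurak and Wang, 2019).

Given $\omega=(V_0,\ldots,V_J)\in\V_0\times\cdots\times\V_J$, let $P_j$ be the orthogonal projection of $\mathbb R^N$ on $\{(f(X_1),\ldots,f(X_N))^\top:f\in V_j\}$. Put
\[
\Gamma^{j,l}=I+N\sum_{j\le i\le l}P_i,\qquad \vartheta_j=\frac{J+1-j}{20(J+1)}.
\]
A subscript $B\subset\{1,\ldots,N\}$ denotes a principal submatrix, an empty determinant is one, and $\circ$ is the entrywise product. Ties are broken by a fixed rule.

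\begin{algorithm}[htb]
\caption{Constructing the matrix $M(\omega)$}\label{alg2}
\textbf{Step 1.} Set $B_J=\{1,\ldots,N\}$. Perform Steps 2 and 3 for $j=J,J-1,\ldots,0$.

\textbf{Step 2.} For each $l=j,\ldots,J$, replace $B_l$ by a subset $B\subset B_l$ that minimizes $\log\det\Gamma^{j,l}_B-\vartheta_j|B|$. Collect all the removed indices in a new block $B_{j-1}$.

\textbf{Step 3.} Let $\Gamma_j$ be block diagonal with blocks $\Gamma^{j,l}_{B_l}$, $j-1\le l\le J$, and let $\Omega_j=\Gamma_j^{-1}$. Solve $(\Omega_j\circ\Omega_j)v_j=(1,\ldots,1)^\top$, and set $M_j=\Omega_j\diag(v_j)\Omega_j$.

\textbf{Step 4.} Return $M(\omega)=M_0$.
\end{algorithm}

The proof shows that the system in Step 3 has a unique solution. Define
\[
\tilde\sigma_X^2=\frac1N\min_\omega\mathbf Y^\top M(\omega)\mathbf Y.
\]

\begin{theorem}\label{thm:var}
Suppose that $m\in\F$ and $\rho_N\ge N^{-2/\kappa}$. Conditionally on $X_1,\ldots,X_N$, with probability at least $1-1/N$,
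\[
\Big|\tilde\sigma_X^2-\frac1N\sum_{i=1}^N\epsilon_i^2\Big|\le C\rho_N\log^5N.
\]
\end{theorem}

The condition $\rho_N\ge N^{-2/\kappa}$ holds whenever $\kappa\le4$. It therefore holds throughout the root-$N$ regime, where $\kappa\le\gamma\le4$.

\subsection{Estimation and confidence interval}
Let $\tilde\sigma_Z^2$ be the same estimator computed after replacing each $W_i$ by zero, and put
\[
\tilde r^2=\frac{\tilde\sigma_Z^2-\tilde\sigma_X^2}{\max(\tilde\sigma_Z^2,\ c_0/2)},\qquad
\Phi=\frac{(1-r^2)\eta^2-\epsilon^2}{\sigma^2_{Y|Z}}.
\]

\begin{theorem}\label{thm:unknown}
Suppose that $m\in\F$, that $h$ belongs to $\F$ as a function of $x$, and that $\rho_N\ge N^{-2/\kappa}$. The following hold uniformly over all such laws.
\begin{itemize}
\item[(a)] The test that rejects when $\tilde\sigma_Z^2-\tilde\sigma_X^2>\rho_N\log^6N$ has size at most $2/N$. Its power tends to one when $r^2\ge\rho_N\log^7N$.
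\item[(b)] $\E|\tilde r^2-r^2|\le C\big(\sqrt{r^2/N}+\rho_N\log^5N\big)$.
\item[(c)] Suppose also that $\gamma<4$, that $\log p\le N^a$ for a fixed $a<\min(1/2,1-\kappa/4)$, and that $\Var(\Phi)$ is bounded away from zero. Then
\[
\sqrt{N/\Var(\Phi)}\,\big(\tilde r^2-r^2\big)\overset{d}{\rightarrow}N(0,1).
\]
\end{itemize}
\end{theorem}

The function $\Phi$ equals the influence function in Theorem 3.1 of Cai, Guo and Zhong (2022). It is bounded and Lipschitz in $m$, $h$, $r^2$ and $\sigma^2_{Y|Z}$. Hence the plug-in estimator $\hat\Var(\Phi)$ is consistent when it uses $\tilde r^2$, $\tilde\sigma_Z^2$, and any bounded, cross-fitted, $L_2$-consistent estimators of $m$ and $h$. Under (c), the interval $\tilde r^2\pm z_{\alpha/2}\{\hat\Var(\Phi)/N\}^{1/2}$ then has asymptotic coverage $1-\alpha$.

The exponents in (c) cannot be improved. Under the assumptions of Theorem \ref{thm:lower}, no estimator is uniformly root-$N$ consistent if $\gamma>4$, or if $\log p\ge N^a$ with $a>\min(1/2,1-\kappa/4)$.

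\section{Special cases}
In this section, $p\ge2\max_lt_l$ is fixed, $\varpi\ge2$, and $m,h\in\F$. Both corollaries follow by evaluating (\ref{rec}).

\begin{corollary}
Let $L\ge2$, $t_l=t$ and $\beta_l=q\ge1$ for all $l$. Then $\kappa=t/q$, $\gamma=t(q+1)/q^2$, and
\[
\rho_N\asymp N^{-4q^2/(4q^2+tq+t)}.
\]
The pGMC is uniformly root-$N$ estimable if $4q^2>t(q+1)$, and is not if $4q^2<t(q+1)$.
\end{corollary}

With one layer, $\gamma=t/q$ and the classical rate is recovered. The second layer makes inference harder without changing the regression rate, and further layers leave both exponents unchanged.

\begin{corollary}
Let $L=2$, $t_1\ge\beta_1$, $t_2=1$ and $\beta_2\ge1$, so that unknown univariate links are applied to additive interaction models. Then $\kappa=t_1/\beta_1$ and $\gamma=2\kappa/\min(\beta_2,2)$.
\end{corollary}

For Lipschitz links, $\rho_N$ has the order of the regression rate, and the exponent in (C2) is necessary. For $\beta_2\ge2$, a mean squared error polynomially smaller than $N^{-1/3}$ corresponds to root-$N$ inference. As $\beta_2$ moves from one to two, $\gamma$ takes every value in $[\kappa,2\kappa]$ while the regression rate stays fixed.

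Finally, if there is no conditioning variable $Z$, then $h$ is constant and belongs to $\F$. Our results then apply to the overall significance test and to the Generalized Measure of Correlation of Zheng, Shi and Zhang (2012).

\section{Conclusion}
In hierarchical composition models, the regression rate does not determine how well partial mean dependence can be tested or measured. The additional information needed is the exponent $\gamma$ in (\ref{rec}). Several questions remain. Our procedures use the parameters of $\F$ and search exponentially large families, so they establish statistical limits and are not efficient algorithms. We have not determined the logarithmic factors, and hence root-$N$ estimability at $\gamma=4$. We have also not determined the rate for an unknown design when $\rho_N<N^{-2/\kappa}$. The lower bound uses width two and the linear terms in (\ref{unit}), and narrower models may allow faster rates.

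\appendix
\section{Supplementary materials: proofs}

\subsection{Proof of Proposition \ref{prop:exp}}
After adding zero units, all members of $\F$ are represented on one finite tree of units. By H\"older continuity, rounding the index vectors toward zero to multiples of $N^{-C}$ changes $f$ by at most $N^{-1/2}\le\rho_N^{1/2}$. We may therefore assume that they lie jointly in a set of log-cardinality at most $C(\log p+\log N)$.

\emph{Step 1: approximating the links.} For $g\in\mathcal C_t^\beta(R)$ and $k\ge1$, take a smooth partition of unity on a grid of mesh $\nu=k^{-1/t}$. Use it to join the Taylor polynomials of $g$ of degree $\lceil\beta\rceil-1$ at the grid points, with coefficients rounded to multiples of $\nu^\beta$. By Taylor's theorem, the resulting function $g^{[k]}$ satisfies
\begin{equation}\label{approx}
|g^{[k]}-g|\le C\nu^\beta,\qquad
\begin{cases}|\nabla g^{[k]}-\nabla g|\le C\nu^{\beta-1},&\beta>1,\\ |\nabla g^{[k]}|\le C\nu^{\beta-1},&\beta\le1.\end{cases}
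\end{equation}
For $\beta\le1$, considering distances below and above $\nu$ shows that $g^{[k]}$ is $\beta$-H\"older with constant $C$. All arguments used below lie in a fixed cube. On this cube, $g^{[k]}$ belongs to a fixed linear space $\mathcal S_k$ of dimension at most $Ck$, and is one of at most $\exp\{Ck\log(2k)\}$ functions.

Let $f^{[k]}$ be obtained from $f$ by replacing every link $g$ by $g^{[k]}$. Induction over the layers gives
\begin{equation}\label{netapprox}
\|f^{[k]}-f\|_\infty\le Ck^{-1/\kappa_l},\qquad f\in\F_l.
\end{equation}

\emph{Step 2: linearizing an increment at a coarse network.} Let $1\le k'\le k$ and $f\in\F_l$. We claim that there is a linear space $\mathcal T(f)$ of dimension at most $Ck$, determined by $k$, the index vectors and the coarse links $g^{[k']}$, such that
\begin{equation}\label{claim}
\inf_{v\in\mathcal T(f)}\|f^{[2k]}-f^{[k]}-v\|_\infty\le C(kk')^{-1/\gamma_l}.
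\end{equation}
It suffices to treat one unit $f=g(u)$, where $u_i=a_i^\top x+f_i$. For $l=1$, the space $\{v(u):v\in\mathcal S_k+\mathcal S_{2k}\}$ gives zero error. For $l\ge2$, write $t=t_l$, $\beta=\beta_l$, $\kappa'=\kappa_{l-1}$ and $\bar t=\max(t,\kappa')$. By (\ref{rec}),
\begin{equation}\label{ineq}
\gamma_l\ge\kappa',\qquad \beta\gamma_l\ge\kappa'+\bar t.
\end{equation}
Split the increment into
\[
\Delta_1=(g^{[2k]}-g^{[k]})(u^{[2k]}),\qquad \Delta_2=g^{[k]}(u^{[2k]})-g^{[k]}(u^{[k]}).
\]
Include $\{v(u^{[k']}):v\in\mathcal S_k+\mathcal S_{2k}\}$ in $\mathcal T(f)$. By (\ref{approx}) and (\ref{netapprox}), replacing $u^{[2k]}$ by $u^{[k']}$ in $\Delta_1$ causes an error of at most
\[
Ck^{-\beta/t}\min\{1,\ k^{1/t}k'^{-1/\kappa'}\}\le Ck^{-(\beta-\kappa'/\gamma_l)/t}\,k'^{-1/\gamma_l}\le C(kk')^{-1/\gamma_l}.
\]
Here we used $\min(1,y)\le y^{\kappa'/\gamma_l}$ and (\ref{ineq}).

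If $\beta\le1$, then $|\Delta_2|\le Ck^{-\beta/\kappa'}\le Ck^{-2/\gamma_l}\le C(kk')^{-1/\gamma_l}$, which proves the claim. If $\beta>1$, the mean value theorem, (\ref{approx}) and (\ref{netapprox}) give
\[
\big|\Delta_2-\nabla g^{[k']}(u^{[k']})^\top(u^{[2k]}-u^{[k]})\big|\le Ck^{-1/\kappa'}k'^{-b},\qquad b=\min\left\{\frac{\beta-1}{\bar t},\ \frac1{\kappa'}\right\}.
\]
We have $1/\kappa'+b\ge2/\gamma_l$. This is clear if $b=1/\kappa'$. Otherwise, (\ref{ineq}) gives
\[
\frac{\gamma_l}{\kappa'}+\frac{\gamma_l(\beta-1)}{\bar t}\ge\frac{\gamma_l}{\kappa'}+1-\frac{\gamma_l-\kappa'}{\bar t}\ge2.
\]
Since $k\ge k'$ and $1/\kappa'\ge1/\gamma_l$, it follows that $k^{-1/\kappa'}k'^{-b}\le(kk')^{-1/\gamma_l}$. Add to $\mathcal T(f)$ the spaces $\partial_ig^{[k']}(u^{[k']})\cdot\mathcal T(f_i)$, $1\le i\le t$. The multipliers are bounded and $\gamma_{l-1}\le\gamma_l$, so the induction hypothesis proves (\ref{claim}).

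\emph{Step 3: the families.} By (\ref{rate}),
\[
d\ge\rho_N^{-\gamma/4},\qquad d^2\ge\rho_N^{-\kappa/2}\log p,\qquad d\ge\log p.
\]
Hence $2^J\le d$ and $d2^{-J}\ge(\log p)/2$. Let $f_0=f^{[d]}$, and let $V_0$ be its span. For $1\le j\le J$, apply (\ref{claim}) with $k=d2^{j-1}$ and $k'=d2^{1-j}$. This gives a space $V_j$ and a function $f_j\in V_j$ within $Cd^{-2/\gamma}\le C\rho_N^{1/2}$ of $f^{[2k]}-f^{[k]}$. Telescoping and (\ref{netapprox}) prove (b).

Let $\V_j$ be the set of all spaces $V_j$ that arise. Their dimensions are at most $Cd2^j$, and
\[
\log|\V_j|\le C\big(d2^{-j}\log N+\log p+\log N\big)\le Cd2^{-j}\log N.
\]
Finally, $D\le N$ because $\rho_N\le\log^{-7}N$ under (A). This proves (a). \hfill$\square$

\subsection{Proof of Theorem \ref{thm:lower}}
Let $P_f\in\mathcal P_0$ have regression function $f$. Then $r^2=\|f\|^2$. For a prior on $f$, with $f'$ an independent copy, the chi-squared divergence of the mixture of the $P_f^N$ from $P_0^N$ satisfies
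\begin{equation}\label{chi}
1+\chi^2=\E(1+\langle f,f'\rangle)^N\le\E\exp(N\langle f,f'\rangle).
\end{equation}
The total variation distance is at most $\sqrt{\chi^2}/2$. For (a), it thus suffices to find, for each term of (\ref{rate}), a prior with small $\chi^2$ and with $\|f\|^2$ of the order of that term.

\emph{Step 1: sign fields.} In each dimension $t$, fix a nonzero smooth function $\varphi$ with $|\varphi|\le1$, supported in $[1/4,3/4]^t$ and odd about $y_1=1/2$. For each $l$, recursion (\ref{rec}) gives $\kappa_l=t_i/(\beta_ib)$ for some $i\le l$, where $b=\prod_{i<i'\le l}(\beta_{i'}\wedge1)$. Take an integer $M\ge1$ and an ordered set $\mathcal I$ of $t_i$ coordinates. At layer $i$, apply to $x_{\mathcal I}$ the link
\begin{equation}\label{bump}
y\mapsto cM^{-\beta_i}\sum_{z\in\{0,\ldots,M-1\}^{t_i}}\omega_z\varphi(My-z),\qquad\omega_z\in\{-1,1\}.
\end{equation}
At each later layer $i'\le l$, use a link equal to $c\,{\rm sgn}(y_1)|y_1|^{\beta_{i'}\wedge1}$ on the relevant bounded range. These links are admissible for small $c$. We obtain a single unit of layer $l$,
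\begin{equation}\label{field}
u_\omega=\lambda\sum_z\omega_z\zeta_z,\qquad \zeta_z(x)=\zeta(Mx_{\mathcal I}-z),\qquad\zeta={\rm sgn}(\varphi)|\varphi|^b,
\end{equation}
with $K_1=M^{t_i}$ signs and amplitude $\lambda=cK_1^{-1/\kappa_l}\le1/16$. Links that are linear on the relevant range also show that $c\F_l\subset\F$. We absorb this factor into the constants.

\emph{Step 2: the terms involving $p$.} Use (\ref{field}) with $l=L$. There are $G\ge c\sqrt p$ disjoint choices of $\mathcal I$ whose first coordinate belongs to $W$. For each of them, $\E(u_\omega|Z)=0$ by oddness, and fields on different sets are orthogonal. Choose the set and the signs uniformly, and put $\rho=\|u_\omega\|^2\asymp K_1^{-2/\kappa}$. By (\ref{chi}),
\[
\chi^2\le G^{-1}\left[\exp\left\{\min\left(\frac{N^2\rho^2}{2K_1},\ N\rho\right)\right\}-1\right].
\]
Given $a>0$, we can choose $M$ so that $\rho$ has the order of the larger of the last two terms of (\ref{rate}), and the minimum above is at most $a\log p$. Then $\chi^2\le Cp^{-1/2}(p^a-1)$, which tends to zero as $a\to0$, uniformly in $p$.

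\emph{Step 3: the term involving $\gamma$.} Choose $l$ with $\beta_l\gamma=\kappa_{l-1}+\max(t_l,\kappa_{l-1})$. If $l=1$, then $\gamma=\kappa$, and Step 2 suffices. Otherwise, let $u_\omega$ be the field (\ref{field}) of layer $l-1$. Let $\mathcal I'$ be a set of coordinates disjoint from $\mathcal I$, the two sets being chosen so that the first coordinate of $\mathcal I'$ belongs to $W$.

Suppose first that $t_l\ge\kappa_{l-1}$. Let $g_\sigma$ be the link (\ref{bump}) for layer $l$, with $M$ replaced by $M'=\lfloor1/(8\lambda)\rfloor$ and with $K_2=M'^{t_l}$ signs $\sigma_{z'}$. With $e_1$ the first basis vector, define
\[
f=g_\sigma(x_{\mathcal I'}+u_\omega e_1)-g_\sigma(x_{\mathcal I'}-u_\omega e_1)=\sum_{z,z'}\omega_z\sigma_{z'}\psi_{z,z'}\in\F_l,
\]
where
\[
\psi_{z,z'}=cM'^{-\beta_l}\big\{\varphi(M'x_{\mathcal I'}-z'+\lambda M'\zeta_ze_1)-\varphi(M'x_{\mathcal I'}-z'-\lambda M'\zeta_ze_1)\big\}.
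\]
As $\lambda M'\in[1/16,1/8]$, these functions are translates of one another with disjoint supports. Each integrates to zero over the first coordinate of $\mathcal I'$. A nonzero compactly supported function differs from all its nontrivial translates. By compactness of the range of $\lambda M'$, this gives $\|f\|^2\asymp\lambda^{2\beta_l}$. Also, $K_1K_2\asymp\lambda^{-\kappa_{l-1}-t_l}=\lambda^{-\beta_l\gamma}$.

Suppose next that $t_l<\kappa_{l-1}$. Let $u'_\sigma=\lambda\sum_{z'}\sigma_{z'}\zeta'_{z'}$ be a second field of layer $l-1$ on $\mathcal I'$, with $K_2=K_1$ signs. Then $u_\omega\pm u'_\sigma\in\F_{l-1}$. The link $g(y)=c\lambda^{\beta_l}\cos(y_1/\lambda)$ is admissible, and
\[
f=g\{(u_\omega-u'_\sigma)e_1\}-g\{(u_\omega+u'_\sigma)e_1\}=2c\lambda^{\beta_l}\sum_{z,z'}\omega_z\sigma_{z'}\sin(\zeta_z)\sin(\zeta'_{z'})\in\F_l.
\]
This function again integrates to zero over the first coordinate of $\mathcal I'$. Moreover, $\|f\|^2\asymp\lambda^{2\beta_l}$ and $K_1K_2\asymp\lambda^{-2\kappa_{l-1}}=\lambda^{-\beta_l\gamma}$.

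In both cases $h=0$, and $\rho=\|f\|^2$ satisfies $K_1K_2\asymp\rho^{-\gamma/2}$. With uniform signs, $\langle f,f'\rangle=\rho\Sigma_1\Sigma_2/(K_1K_2)$, where $\Sigma_1,\Sigma_2$ are independent sums of $K_1$ and $K_2$ Rademacher variables. The standard second moment calculation for a rank-one signal gives, when $N^2\rho^2<K_1K_2$,
\[
1+\chi^2\le\E\exp\left(\frac{N^2\rho^2\Sigma_1^2}{2K_1^2K_2}\right)\le\left(1-\frac{N^2\rho^2}{K_1K_2}\right)^{-1/2}.
\]
Thus $\chi^2$ is as small as desired when $M$ is chosen so that $\rho$ is a sufficiently small multiple of $N^{-4/(4+\gamma)}$. This proves (a).

\emph{Step 4: estimation.} Thresholding an estimator and applying (a) with $\xi=1/2$ gives the lower bound $c\rho_N$. Next, fix one field $u$ from Step 2 with $M=1$. The functions $u/2$ and $(1/2+cN^{-1/2})u$ belong to $\F$, and their values of $r^2$ differ by order $N^{-1/2}$. The Kullback--Leibler divergence between the two sample laws is at most $1/2$ for small $c$. Le Cam's two-point bound completes (b). \hfill$\square$

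\subsection{Proof of Theorem \ref{thm:space}}
We use two inequalities. First, $e^{y-y^2/2}\le1+y+y^2/2$ for all real $y$. Hence, for independent copies $\xi_i$ of a square-integrable variable $\xi$ and for $\lambda,x>0$, Markov's inequality gives the standard self-normalized bound
\begin{equation}\label{selfnorm}
\frac1n\sum_{i=1}^n\xi_i\le\E\xi+\frac\lambda2\Big(\frac1n\sum_{i=1}^n\xi_i^2+\E\xi^2\Big)+\frac{x}{\lambda n}
\end{equation}
with probability at least $1-e^{-x}$. Second, let $G$ be a sum of independent positive semidefinite $k\times k$ matrices of norm at most $\tau$, with $\|\E G\|_{\rm op}\le1$. The matrix Chernoff inequality (Tropp, 2012) gives $\Pr(\|G\|_{\rm op}\ge y)\le k(e/y)^{y/\tau}$ for $y\ge e$.

Fix a round and condition on the earlier rounds. For a candidate $S$ of level $j$, put $q(S)=\|\Pi_Sm\|^2$ and $\theta=\E\{Y\psi(X)\}$. We have $\dim S\le D\tau\le D^2$ and $\E\psi\psi^\top\preceq I$. The set $\{|\phi|^2>n\tau\}$ has probability at most $D/n$, so Bessel's inequality gives
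\begin{equation}\label{trim}
\big||\theta|-q(S)^{1/2}\big|\le(D/n)^{1/2}.
\end{equation}
Write $\zeta=D(\log N)/n$.

\emph{No score is too large.} Take $x=5D/\tau$. Apply (\ref{selfnorm}) to the second batch, conditionally on the first, with $\xi=Y\hat\theta_1^\top\psi(X)$ and $\lambda=1/(16\tau)$. This gives $\hat q(S)\le\hat\theta_1^\top\theta+80D/n$. Apply it also to the first batch, with $\xi=Y\theta^\top\psi(X)$ and $\lambda=1/(8\tau\log N)$. Whenever the score is finite, this gives $\hat\theta_1^\top\theta\le2|\theta|^2+40\zeta$. There are at most $e^{2D/\tau}$ candidates of level $j$, and $D/\tau\ge\log N$. By (\ref{trim}), with probability at least $1-2(J+1)N^{-3}$,
\begin{equation}\label{up}
\hat q(S)\le4q(S)+C\zeta\qquad\mbox{for all candidates }S.
\end{equation}

\emph{A fixed score is not too small.} The variable $\hat\theta_1^\top\hat\theta_2$ has mean $|\theta|^2$ and variance at most $2|\theta|^2/n+D^2/n^2$. It is therefore at least $3|\theta|^2/4-CD/n$ with probability at least $7/8$. Since $\E|\hat\theta_1|^2\le|\theta|^2+D\tau/n$, the penalty in (\ref{score}) has mean at most $(|\theta|^2+D/n)/16$. It is at most $(|\theta|^2+D/n)/4$ with probability at least $3/4$. By the matrix Chernoff inequality, the score is finite with probability at least $7/8$. Together with (\ref{trim}), these bounds show that, for each fixed $S$,
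\begin{equation}\label{down}
\Pr\{\hat q(S)\ge q(S)/4-C\zeta\}\ge1/2.
\end{equation}

\emph{Progress in one round.} Let $b_i=\|m-\Pi_Um\|^2$ after $i$ rounds, and let $\delta^2$ be the minimum in the theorem. A minimizing tuple $(V_0,\ldots,V_J)$ produces $J+1$ mutually orthogonal candidates whose values of $q$ sum to at least $b_i-\delta^2$. One of them has $q\ge(b_i-\delta^2)/(J+1)$. By (\ref{up}) and (\ref{down}), with conditional probability at least $1/4$,
\[
q(\hat S)\ge\frac{b_i-\delta^2}{16(J+1)}-C\zeta.
\]
Every candidate is orthogonal to $U$, so $b_{i+1}=b_i-q(\hat S)$. As $q(\hat S)\ge0$ always,
\[
\E b_{i+1}-\delta^2\le\Big\{1-\frac1{64(J+1)}\Big\}(\E b_i-\delta^2)+C\zeta.
\]
Now $b_0\le1$, $J\le2\log N$ and $n\ge cN/\log^3N$. Iteration gives
\[
\E b_{N_0}\le\delta^2+e^{-c\log^2N}+C(J+1)\zeta\le\delta^2+CD(\log^5N)/N.
\]
For $m\in\F$, Proposition \ref{prop:exp} gives $\delta^2\le C\rho_N\log^2N$ and $D\le CN\rho_N\log N$. \hfill$\square$

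\subsection{Proof of Theorem \ref{thm:known}}
Condition on $\hat U$, and write $\Pi=\Pi_{\hat U}$. For any orthogonal projection $A$, put $Q=\|Am\|^2$ and $b=\|A(I-\Pi)m\|^2$. Then $\hat Q_A$ has mean $\langle m,T_Am\rangle=Q-b$, and $\|T_Am\|^2\le2(Q+b)$. The identity $T_A=A\Pi+\Pi A(I-\Pi)$ gives $\|T_A\|_F^2\le2K$. In any finite orthonormal system, the empirical coefficients of $m$ from either part of the data have covariance at most $I/n_1$. Therefore
\begin{equation}\label{var}
\Var(\hat Q_A\mid\hat U)\le\frac{2\|T_Am\|^2}{n_1}+\frac{\|T_A\|_F^2}{n_1^2}\le\frac{4(Q+b)}{n_1}+\frac{2K}{n_1^2}.
\end{equation}

Under $H_0$, the projection used by the test has $Q=0$. With $x=3\sqrt K/(\alpha n_1)$, Chebyshev's inequality bounds the rejection probability by
\[
\frac{4b/n_1+2K/n_1^2}{(x+b)^2}\le\frac1{n_1x}+\frac{2K}{n_1^2x^2}\le\alpha.
\]
This proves (a).

If $m\in\F$, then $\E b\le C\rho_N\log^6N$ by Theorem \ref{thm:space}. Also, $\sqrt K/N\le C\rho_N\log^2N$ because $2^J\le d$. So (\ref{var}) gives
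\begin{equation}\label{Qrisk}
\E|\hat Q_A-Q|\le C\big(\sqrt{Q/N}+\rho_N\log^6N\big).
\end{equation}
In (b) we have $Q\ge c_0\rho_N\log^7N$. Hence $\hat Q_A/Q\to1$ in probability and $x/Q\to0$, which proves (b).

For (c), note that $\sigma^2_{Y|Z}=\E Y^2-\|(I-A)m\|^2$. By (\ref{Qrisk}) for $I-A$, the denominator $\hat\sigma^2$ of $\hat r^2$ satisfies $\E|\hat\sigma^2-\sigma^2_{Y|Z}|\le C(N^{-1/2}+\rho_N\log^6N)$. The claim follows from $Q\le r^2\le1$ and
\[
c_0|\hat r^2-r^2|\le|\hat Q_A-Q|+r^2|\hat\sigma^2-\sigma^2_{Y|Z}|.\tag*{$\square$}
\]

\subsection{Proof of Theorem \ref{thm:var}}
Condition on the covariates, and set $\Gamma_{J+1}=\Omega_{J+1}=M_{J+1}=\diag(v_{J+1})=I$. The matrix $M_j$ depends on $\omega$ only through $(V_j,\ldots,V_J)$.

\emph{Step 1: the weights.} After stage $j$ of Algorithm \ref{alg2}, for $l\ge j-1$ and all $B\subset B_l$,
\begin{equation}\label{minimal}
\log\det\Gamma^{j,l}_{B_l}-\log\det\Gamma^{j,l}_B\le\vartheta_j|B_l\setminus B|.
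\end{equation}
For $l\ge j$, this is minimality. For $l=j-1$, the left side is zero. Deleting one index and using Cramer's rule shows that $(\Omega_j)_{ii}\ge e^{-1/20}$.

Since $0\preceq\Omega_j\preceq I$, the symmetric matrix $\Omega_j\circ\Omega_j$ has nonnegative entries, row sums at most one, and diagonal entries at least $0.9$. Its distance from $I$ is thus at most $1/5$, both in the maximum row sum norm and in the operator norm. It is invertible, and the entries of $v_j$ lie in $[3/4,5/4]$. Hence $M_j$ has unit diagonal and $0\preceq M_j\preceq(5/4)\Omega_j^2\preceq(5/4)I$.

\emph{Step 2: few indices move at each stage.} Since $P_j$ has rank at most $D2^j$, for $l\ge j$ and every $B$,
\[
0\le\log\det\Gamma_B^{j,l}-\log\det\Gamma_B^{j+1,l}\le D2^j\log(1+N).
\]
Suppose that stage $j$ replaces the block $B$ by $B'$. Minimality and (\ref{minimal}) for stage $j+1$, which is trivial when $j=J$, give
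\[
\vartheta_j|B\setminus B'|\le\log\det\Gamma^{j,l}_B-\log\det\Gamma^{j,l}_{B'}\le\vartheta_{j+1}|B\setminus B'|+D2^j\log(1+N).
\]
There are at most $J+1$ such blocks, so
\begin{equation}\label{size}
|B_{j-1}|\le20(J+1)^2D2^j\log(1+N)\le CD2^j\log^3N.
\end{equation}

\emph{Step 3: the increments.} Outside the rows and columns indexed by $B_{j-1}$, the matrix $\Gamma_j-\Gamma_{j+1}$ is block diagonal with blocks $N(P_j)_{B_l}$. Its rank is therefore at most $2|B_{j-1}|+(J+1)D2^j$. The matrix $\Omega_j-\Omega_{j+1}$ has the same rank and has norm at most one. Thus $\|\Omega_j-\Omega_{j+1}\|_F^2\le CD2^j\log^3N$. Write
\[
M_j-M_{j+1}=\Omega_j\diag(v_j-v_{j+1})\Omega_j+F,\qquad F=\Omega_j\diag(v_{j+1})\Omega_j-M_{j+1}.
\]
Here $\|F\|_F\le(5/2)\|\Omega_j-\Omega_{j+1}\|_F$. Since $M_j-M_{j+1}$ has zero diagonal, $(\Omega_j\circ\Omega_j)(v_j-v_{j+1})$ is minus the diagonal of $F$. Hence $|v_j-v_{j+1}|\le(5/4)\|F\|_F$, and
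\begin{equation}\label{incr}
\|M_j-M_{j+1}\|_F^2\le CD2^j\log^3N.
\end{equation}

\emph{Step 4: uniform deviations.} Write $\mathbf Y=\mathbf m+\boldsymbol\epsilon$. The $\epsilon_i$ are independent, centered and bounded by two. For a fixed symmetric matrix $F$ with zero diagonal, the Hanson--Wright inequality (Rudelson and Vershynin, 2013) gives
\[
\Pr\big\{|\boldsymbol\epsilon^\top F\boldsymbol\epsilon|>C(\|F\|_F\sqrt x+\|F\|_{\rm op}x)\big\}\le2e^{-x}.
\]
Apply it with $x=5D2^{-j}$ to the at most $\exp(2D2^{-j})$ matrices $M_j-M_{j+1}$. Summing over $j$ and using (\ref{incr}), we obtain, with probability at least $1-2(J+1)N^{-3}$,
\[
\max_\omega\big|\boldsymbol\epsilon^\top M(\omega)\boldsymbol\epsilon-|\boldsymbol\epsilon|^2\big|\le CD\log^{5/2}N.
\]
There are at most $e^{2D}$ choices of $\omega$. By Hoeffding's inequality, with probability at least $1-2N^{-3}$, all of them satisfy
\[
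2|\boldsymbol\epsilon^\top M(\omega)\mathbf m|\le C\sqrt D\,|M(\omega)\mathbf m|\le\mathbf m^\top M(\omega)\mathbf m+CD.
\]
On these two events,
\begin{equation}\label{sandwich}
-CD\log^{5/2}N\le N\tilde\sigma_X^2-|\boldsymbol\epsilon|^2\le2\min_\omega\mathbf m^\top M(\omega)\mathbf m+CD\log^{5/2}N.
\end{equation}

\emph{Step 5: the bias.} Take $\omega$ and $f_0,\ldots,f_J$ from Proposition \ref{prop:exp}(b) applied to $m$, and let $\mathbf f_i$ be the vector of sample values of $f_i$. For $i\le l$, we have $\mathbf f_i\mathbf f_i^\top\preceq CNP_i\preceq C\Gamma^{0,l}$. Restrict this inequality to the final block $B_l$. Since $\Omega_0^2\preceq\Omega_0$, it shows that the restriction of $\Omega_0\mathbf f_i$ to $B_l$ has norm at most $C$. On $B_l$, split $m$ into $f_0+\cdots+f_l$ and a remainder. This gives
\[
\mathbf m^\top M(\omega)\mathbf m\le\tfrac54|\Omega_0\mathbf m|^2\le C\log^3N+C|B_{-1}|+CN\rho_N\log^2N+C\sum_{l=0}^J|B_l|(d2^l)^{-2/\kappa}.
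\]
By (\ref{size}), $|B_{-1}|\le CN\rho_N\log^4N$. The summand with $l=J$ is at most $N\rho_N$. For $l<J$, we have $d2^l<\rho_N^{-\kappa/2}\le N$. By (\ref{size}), the summand is then at most
\[
C(d2^l)^{1-2/\kappa}\log^4N\le C\max(1,\rho_N^{1-\kappa/2})\log^4N\le CN\rho_N\log^4N.
\]
Thus $\mathbf m^\top M(\omega)\mathbf m\le CN\rho_N\log^5N$, and (\ref{sandwich}) completes the proof. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:unknown}}
Apply Theorem \ref{thm:var} to $(X,Y)$ and to $((Z,0),Y)$. With probability at least $1-2/N$, the estimators $\tilde\sigma_X^2$ and $\tilde\sigma_Z^2$ are within $C\rho_N\log^5N$ of $N^{-1}\sum\epsilon_i^2$ and $N^{-1}\sum\eta_i^2$, respectively. The variable $\eta^2-\epsilon^2=(m-h)(\eta+\epsilon)$ vanishes under $H_0$. In general, it has mean $r^2\sigma^2_{Y|Z}$ and second moment at most $16r^2$. Chebyshev's inequality proves (a).

With probability at least $1-C/N$, we also have $\tilde\sigma_Z^2\ge c_0/2$. In that case,
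\[
\tilde r^2-r^2=\frac{(1-r^2)\tilde\sigma_Z^2-\tilde\sigma_X^2}{\tilde\sigma_Z^2}
=\frac{\sigma^2_{Y|Z}}{\tilde\sigma_Z^2}\cdot\frac1N\sum_{i=1}^N\Phi_i+O(\rho_N\log^5N).
\]
Here $\E\Phi=0$ and $\E\Phi^2\le Cr^2$. Since $|\tilde r^2|\le C$ always, (b) follows.

Under the assumptions of (c), we have $\rho_N\log^5N=o(N^{-1/2})$, and $\tilde\sigma_Z^2/\sigma^2_{Y|Z}\to1$ in probability. The $\Phi_i$ are uniformly bounded, so the Berry--Esseen theorem and Slutsky's lemma prove (c). \hfill$\square$

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Baraud, Y. and Birg\'e, L. (2014). Estimating composite functions by model selection. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 50, 285--314.

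Barron, A. R., Cohen, A., Dahmen, W. and DeVore, R. A. (2008). Approximation and learning by greedy algorithms. \emph{Ann. Statist.}, 36, 64--94.

Bauer, B. and Kohler, M. (2019). On deep learning as a remedy for the curse of dimensionality in nonparametric regression. \emph{Ann. Statist.}, 47, 2261--2285.

Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. \emph{Sankhy\=a A}, 50, 381--393.

Cai, L., Guo, X. and Zhong, W. (2022). Test and measure for partial mean dependence based on machine learning methods. arXiv:2212.12874.

Cattaneo, M. D., Jansson, M. and Newey, W. K. (2018). Inference in linear regression models with many covariates and heteroscedasticity. \emph{J. Amer. Statist. Assoc.}, 113, 1350--1361.

Gu, Y., Yin, Q., Cai, T. and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.

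Hartley, H. O., Rao, J. N. K. and Kiefer, G. (1969). Variance estimation with one unit per stratum. \emph{J. Amer. Statist. Assoc.}, 64, 841--851.

Ingster, Yu. I. and Lepski, O. (2003). Multichannel nonparametric signal detection. \emph{Math. Methods Statist.}, 12, 247--275.

Ingster, Yu. I. and Suslina, I. A. (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.

Kohler, M. and Langer, S. (2021). On the rate of convergence of fully connected deep neural network regression estimates. \emph{Ann. Statist.}, 49, 2231--2249.

Laurent, B. (1996). Efficient estimation of integral functionals of a density. \emph{Ann. Statist.}, 24, 659--681.

Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. \emph{Ann. Statist.}, 28, 1302--1338.

Lundborg, A. R., Kim, I., Shah, R. D. and Samworth, R. J. (2024). The projected covariance measure for assumption-lean variable significance testing. \emph{Ann. Statist.}, 52, 2851--2878.

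Robins, J., Li, L., Tchetgen Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. \emph{IMS Collections}, 2, 335--421.

Rudelson, M. and Vershynin, R. (2013). Hanson--Wright inequality and sub-Gaussian concentration. \emph{Electron. Commun. Probab.}, 18, no. 82.

Saranurak, T. and Wang, D. (2019). Expander decomposition and pruning: faster, stronger, and simpler. \emph{Proc. ACM--SIAM Symposium on Discrete Algorithms}, 2616--2635.

Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. \emph{Ann. Statist.}, 48, 1875--1897.

Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. \emph{Ann. Statist.}, 48, 1514--1538.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12, 389--434.

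Williamson, B. D., Gilbert, P. B., Carone, M. and Simon, N. (2021). Nonparametric variable importance assessment using machine learning techniques. \emph{Biometrics}, 77, 9--22.

Zhang, L. and Janson, L. (2020). Floodgate: inference for model-free variable importance. arXiv:2007.01283.

Zheng, S., Shi, N.-Z. and Zhang, Z. (2012). Generalized measures of correlation for asymmetry, nonlinearity, and beyond. \emph{J. Amer. Statist. Assoc.}, 107, 1239--1252.
\par}

\end{document}
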